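# The fixed point property for mappings of firmly nonexpansive type in smooth strictly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without assuming reflexivity, we determine the nonempty closed convex subsets of a smooth and strictly convex real Banach space on which every self-mapping of firmly nonexpansive type has a fixed point. They are the bounded sets satisfying Šmulian's nested intersection condition with the Bregman distance of the squared norm in place of the norm distance. We deduce that a smooth Banach space is strictly convex and reflexive if and only if its closed unit ball has this fixed point property. In a smooth locally uniformly convex space the property is equivalent to weak compactness, whereas a smooth strictly convex renorming of $\ell^1$ contains a convex body that has it. We apply these results to an implicitly defined iterative sequence.

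**MSC:** 47H10; 47H05; 46B10; 47J25

**Keywords:** Banach space; fixed point property; mapping of firmly nonexpansive type; monotone operator; reflexivity; weak compactness

## 1 Introduction

Zeros of a monotone operator are the fixed points of its resolvents. Let $X$ be a smooth real Banach space with normalized duality mapping $J$, and let $C\subset X$ be nonempty, closed, and convex. A mapping $T\colon C\to C$ is of *firmly nonexpansive type* [1] if

$$\langle Tx-Ty,JTx-JTy\rangle\le\langle Tx-Ty,Jx-Jy\rangle \tag{1.1}$$

for all $x,y\in C$. When $X$ is strictly convex, these mappings are exactly the resolvents $(J+A)^{-1}J\colon C\to C$ of monotone operators $A\colon X\to2^{X^*}$; see [2, 3]. In this paper, $C$ is said to have the *fixed point property* if every such $T$ has a fixed point.

Kohsaka and Takahashi [1] proved that, if $X$ is smooth, strictly convex, and reflexive, then $T$ has a fixed point whenever it has a bounded orbit. Kohsaka [4] used this theorem to define the sequence

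$$x_n=\beta_nTx_n, \tag{1.2}$$

where $0\in C$, $T(C)$ is bounded, $\beta_n\in[0,1)$, and $\beta_n\to1$. He proved strong convergence to the fixed point of minimal norm when, in addition, $X$ has the Kadec-Klee property and a uniformly Gâteaux differentiable norm; see also [5].

Two partial converses of the fixed point theorem are known for the larger class of nonspreading mappings. In smooth, strictly convex, and reflexive spaces, Takahashi, Yao, and Kohsaka [6] showed that every unbounded closed convex set carries such a mapping without fixed points, extending a theorem of Ray [7]. Dhompongsa, Fupinwong, Takahashi, and Yao [8] characterized strict convexity by a fixed point property. Neither result says whether reflexivity is needed, or what happens without it.

Our purpose is to settle these questions. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

We say that $C$ has the *$\phi$-intersection property* if, for every decreasing sequence $\{C_n\}$ of nonempty bounded convex subsets of $C$, there is $p\in C$ such that

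$$\inf_{y\in C_n}\phi(y,p)=0\quad\text{for all }n. \tag{1.3}$$

The main results are the following.

- Let $X$ be smooth and strictly convex. Every mapping $T\colon C\to C$ of firmly nonexpansive type with a bounded orbit has a fixed point if and only if $C$ has the $\phi$-intersection property (Theorem 3.1).
- In the same spaces, $C$ has the fixed point property if and only if it is bounded and has the $\phi$-intersection property (Theorem 4.1).
- A smooth Banach space is strictly convex and reflexive if and only if its closed unit ball has the fixed point property (Theorem 4.2).

Nonexpansive mappings behave differently. For them, weak compactness does not ensure fixed points [9], and the fixed point property does not imply reflexivity [10]; see also [11]. That reflexivity is sufficient was announced recently in [12]. Weak compactness has been characterized by fixed points of affine mappings [13, 14], but the mappings used there are not required to satisfy (1.1).

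The difficulty lies in constructing mappings without fixed points. We need an operator with no zero whose resolvent equation is nevertheless solvable at every point of $C$. In nonreflexive spaces this equation is in general only approximately solvable, even for subdifferentials [15]. We use a monotone perturbation that restores exact solvability, and let its strength vanish along a prescribed sequence $\{C_n\}$ without destroying monotonicity.

Several earlier ideas enter the proofs. The perturbation is a nonlinear relative of the triangular operator of Gossez [16], whose dependence on the sign was observed by Bauschke and Borwein [17]. It selects first elements in a well-ordering, as in the proof of paracompactness in [18]. Lemma 4.3 adapts the method of James [19], Pryce [20], and Simons [21], with the dyadic selection used by Oja [22].

Section 2 collects notation and two lemmas. Section 3 treats mappings with bounded orbits, and Section 4 treats unbounded sets and the unit ball. In Section 5 we compare the fixed point property with weak compactness and return to (1.2).

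## 2 Preliminaries

All Banach spaces are real. We write $B_X$ for the closed unit ball of $X$, $\rightharpoonup$ for weak convergence, and $\mathrm{co}$ and $\overline{\mathrm{co}}$ for the convex and closed convex hulls. We regard $X$ as a subspace of $X^{**}$. The indicator function of a set $D$ is $i_D$, and $N_D=\partial i_D$. The fixed point set of $T$ is $\mathrm F(T)$, and the domain and range of an operator $A$ are $\mathrm D(A)$ and $\mathrm R(A)$.

Let $X$ be smooth. The function $\phi(\cdot,s)$ is convex and Lipschitz on bounded sets, with Gâteaux derivative $2(Jy-Js)$ at $y$. We have $\phi(y,s)\ge(\|y\|-\|s\|)^2$ and

$$2\langle y-z,Js-Jz\rangle=\phi(y,z)+\phi(z,s)-\phi(y,s). \tag{2.1}$$

In particular, $\phi(y_n,s)\to0$ implies $\|y_n\|\to\|s\|$ and $\langle y_n,Js\rangle\to\|s\|^2$.

Suppose also that $X$ is strictly convex. Then $J$ is strictly monotone, and $\phi(y,s)=0$ only if $y=s$. Let $A$ be a monotone operator satisfying the range condition

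$$\mathrm D(A)\subset C,\qquad J(C)\subset\bigcap_{\lambda>0}\mathrm R(J+\lambda A). \tag{2.2}$$

Then $T=(J+A)^{-1}J$ is a single-valued mapping of $C$ into $\mathrm D(A)$, it satisfies (1.1), and $\mathrm F(T)=A^{-1}0$. These facts follow directly from monotonicity and do not use reflexivity.

Besides the Eberlein-Šmulian theorem and basic convex analysis, we use the following classical results; see [23–26].

- (Šmulian) A closed convex set is weakly compact if and only if every decreasing sequence of its nonempty closed convex subsets has nonempty intersection.
- (Bessaga-Pełczyński) Every normalized weakly null sequence has a basic subsequence.
- (James) On every nonreflexive Banach space, some continuous linear functional does not attain its norm.
- (Fan) Let $E$ be a nonempty subset of a Hausdorff topological vector space, and let $G(\eta)$, $\eta\in E$, be compact sets. If $\mathrm{co}\,E'\subset\bigcup_{\eta\in E'}G(\eta)$ for every finite $E'\subset E$, then the sets $G(\eta)$ have a common point.

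If the bounded subsets of a closed convex set $C$ are relatively weakly compact, then $C$ has the $\phi$-intersection property, since any $p\in\bigcap_n\overline{C_n}$ satisfies (1.3).

**Lemma 2.1** *Let $X$ be smooth and strictly convex, $C$ a nonempty closed convex subset of $X$, and $T\colon C\to C$ of firmly nonexpansive type. For $s\in C$, put $\psi_s(y)=\langle y-Ts,Js-JTs\rangle$. Then the following hold:*

(i) *$\mathrm F(T)=\{y\in C:\psi_s(y)\le0\text{ for all }s\in C\}$;*

(ii) *if $C$ has the $\phi$-intersection property and $\{z_n\}$ is a bounded sequence in $C$ with $\limsup_n\psi_s(z_n)\le0$ for all $s\in C$, then $T$ has a fixed point $p$ with $\|p\|\le\liminf_n\|z_n\|$.*

*Proof* Inequality (1.1) can be written as

$$\psi_s(Tx)\le\langle Tx-Ts,Jx-JTx\rangle\qquad(x,s\in C). \tag{2.3}$$

Hence $\psi_s\le0$ on $\mathrm F(T)$. Conversely, $\psi_y(y)\le0$ implies $Ty=y$ by the strict monotonicity of $J$. This proves (i).

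For (ii), pass to a subsequence along which $\|z_n\|$ tends to its lower limit. There are $p\in C$ and $y_n\in\mathrm{co}\{z_k:k\ge n\}$ with $\phi(y_n,p)\to0$. Then $\|p\|=\lim_n\|y_n\|\le\lim_n\|z_n\|$. Since $\psi_p$ is affine, $\limsup_n\psi_p(y_n)\le0$. By (2.1),

$$\phi(Tp,p)\le2\psi_p(y_n)+\phi(y_n,p),$$

and hence $Tp=p$. □

Let $(I,\prec)$ be a totally ordered set. For $w\in\ell^1(I)$, write

$$w_{\preceq i}=\sum_{j\preceq i}w_j,\qquad w_{\prec i}=\sum_{j\prec i}w_j,\qquad m(w)=\sum_jw_j.$$

**Lemma 2.2** *If $G\colon\mathbb R^2\to\mathbb R$ is continuously differentiable and $w,h\in\ell^1(I)$, then*

$$\sum_i\bigl[G(w_{\preceq i},h_{\preceq i})-G(w_{\prec i},h_{\prec i})\bigr]=G(m(w),m(h))-G(0,0).$$

*Proof* For finitely supported $w$ and $h$, the sum telescopes. In general, restrict $w$ and $h$ to an increasing sequence of finite sets exhausting their supports. Each term converges, and the $i$th term is bounded in absolute value by $L(|w_i|+|h_i|)$, where $L$ is a Lipschitz constant of $G$ on a fixed bounded set. Dominated convergence gives the result. □

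## 3 Fixed points of mappings with bounded orbits

The goal of this section is the following theorem.

**Theorem 3.1** *Let $X$ be a smooth and strictly convex Banach space and $C$ a nonempty closed convex subset of $X$. Then the following are equivalent:*

(i) *$C$ has the $\phi$-intersection property;*

(ii) *every $T\colon C\to C$ of firmly nonexpansive type with a bounded orbit has a fixed point;*

(iii) *every $T\colon C\to C$ of firmly nonexpansive type with $T(C)$ bounded has a fixed point;*

(iv) *every monotone operator with bounded domain that satisfies (2.2) has a zero.*

The main implication is (iv) ⇒ (i). We prepare for it with three lemmas, in which $X$ is an arbitrary Banach space. Put

$$U=\{\xi\in X^*:\|\xi\|<1\},\qquad r(\xi)=-\log(1-\|\xi\|)\quad(\xi\in U).$$

**Lemma 3.2** *There is a monotone norm-continuous mapping $S\colon U\to X$ with the following properties, where $\delta(\xi,\eta)=\langle S\xi-S\eta,\xi-\eta\rangle$:*

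(i) *$r(\xi)\le1+\langle S\xi,\xi\rangle\le1+\|S\xi\|$;*

(ii) *$\langle S\eta-S\xi,\xi\rangle\le2e^R\delta(\xi,\eta)^{1/2}$, where $R=\max\{r(\xi),r(\eta)\}$;*

(iii) *if $\{S\xi_n\}$ is bounded and $\delta(\xi,\xi_n)\to0$, then $S\xi_n\to S\xi$.*

*Proof* Fix a well-ordering $\prec$ of $I=B_X$, and put $\Phi(u)=1-e^{-u}$. Let $\xi\in U$. For $0\le u<r(\xi)$ we have $\Phi(u)<\|\xi\|$, so we may define

$$\iota(u)=\text{the first }i\in I\text{ such that }\langle i,\xi\rangle>\Phi(u).$$

The mapping $\iota$ is nondecreasing. If $\iota(u)=i$ and $u'\ge u$, then $\iota(u')=i$ exactly when $\Phi(u')<\langle i,\xi\rangle$. Thus each nonempty set $\iota^{-1}(i)$ is an interval of positive length with right endpoint $\Phi^{-1}(\langle i,\xi\rangle)$. These intervals form an at most countable partition of $[0,r(\xi))$. Let $t_i=t_i(\xi)$ be the length of $\iota^{-1}(i)$, so that $m(t)=r(\xi)$, and define

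$$S\xi=\sum_{i\in I}t_i\,i.$$

The series converges absolutely. Part (i) follows from

$$\langle S\xi,\xi\rangle\ge\int_0^{r(\xi)}\Phi(u)\,du\ge r(\xi)-1.$$

The number $t_{\preceq i}$ is the length of $\{u:\iota(u)\preceq i\}$. This set contains $\{u\ge0:\Phi(u)<\langle i,\xi\rangle\}$, and the two sets are equal if $t_i>0$. Hence

$$\langle i,\xi\rangle\le\Phi(t_{\preceq i})\quad\text{for all }i,\text{ with equality if }t_i>0. \tag{3.1}$$

Now let $\eta\in U$, $t'=t(\eta)$, and $h=t'-t$. By (3.1),

$$\langle S\eta-S\xi,\xi\rangle\le\sum_ih_i\Phi(t_{\preceq i}),\qquad\langle S\eta-S\xi,\eta\rangle\ge\sum_ih_i\Phi(t'_{\preceq i}). \tag{3.2}$$

Writing $w=t+\sigma h$ for $\sigma\in[0,1]$, we obtain

$$\delta(\xi,\eta)\ge\int_0^1\sum_ih_ih_{\preceq i}\,e^{-w_{\preceq i}}\,d\sigma.$$

Since $2h_ih_{\preceq i}=h_i^2+h_{\preceq i}^2-h_{\prec i}^2$, Lemma 2.2 with $G(a,b)=e^{-a}b^2$ gives

$$2\sum_ih_ih_{\preceq i}\,e^{-w_{\preceq i}}=\sum_ie^{-w_{\preceq i}}h_i^2+e^{-m(w)}m(h)^2+\sum_i\bigl(e^{-w_{\prec i}}-e^{-w_{\preceq i}}\bigr)h_{\prec i}^2.$$

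Here $w_{\preceq i}\le m(w)\le R$ and $e^{-w_{\prec i}}-e^{-w_{\preceq i}}\ge e^{-R}w_i\ge e^{-R}(1-\sigma)t_i$. Integration yields

$$\sum_ih_i^2+m(h)^2+\sum_it_ih_{\prec i}^2\le4e^R\delta(\xi,\eta). \tag{3.3}$$

In particular, $S$ is monotone.

By Lemma 2.2 with $G(a,b)=\Phi(a)b$ and the Cauchy-Schwarz inequality,

$$
\begin{aligned}
\sum_ih_i\Phi(t_{\preceq i})&=\Phi(m(t))m(h)-\sum_i\bigl(\Phi(t_{\preceq i})-\Phi(t_{\prec i})\bigr)h_{\prec i}\\
&\le|m(h)|+\sum_it_i|h_{\prec i}|\\
&\le(1+R)^{1/2}\Bigl(m(h)^2+\sum_it_ih_{\prec i}^2\Bigr)^{1/2}.
\end{aligned}
$$

Together with (3.2), (3.3), and $1+R\le e^R$, this proves (ii).

Under the assumptions of (iii), the sequence $\{r(\xi_n)\}$ is bounded by (i). By (3.3), $t(\xi_n)\to t(\xi)$ coordinatewise and $m(t(\xi_n))\to m(t(\xi))$. These vectors are nonnegative, so they converge in $\ell^1(I)$. Hence $S\xi_n\to S\xi$.

Finally, if $\xi_n\to\xi$ in $U$, then $\|S\xi_n\|\le r(\xi_n)$ is bounded and $\delta(\xi,\xi_n)\to0$. Thus (iii) implies continuity. □

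We fix this mapping $S$ for the rest of the paper. The next proof is the usual Minty argument for variational inequalities, carried out in $X^*$.

**Lemma 3.3** *Let $f\colon X\to(-\infty,\infty]$ be proper, lower semicontinuous, convex, and bounded below. Then $-\xi\in\partial f(S\xi)$ for some $\xi\in U$.*

*Proof* Put $g(\eta)=f^*(-\eta)$, where $f^*$ is the Fenchel conjugate. Then $g$ is convex and weak* lower semicontinuous, and $g(0)=-\inf f$ is finite. Fix $x_0$ with $f(x_0)<\infty$, and put

$$c=1+g(0)+f(x_0)+\|x_0\|,\qquad W=\{\xi\in U:r(\xi)\le c+1\}.$$

The set $W$ is a closed ball, hence weak* compact. For $\eta\in E=\{\eta\in W:g(\eta)<\infty\}$, consider the weak* compact set

$$G(\eta)=\{\xi\in W:\langle S\eta,\xi-\eta\rangle+g(\xi)\le g(\eta)\}.$$

If $\xi=\sum_j\alpha_j\eta_j$ is a convex combination of points of $E$, then monotonicity and convexity give

$$\sum_j\alpha_j\bigl[\langle S\eta_j,\xi-\eta_j\rangle+g(\xi)-g(\eta_j)\bigr]\le\sum_j\alpha_j\langle S\xi,\xi-\eta_j\rangle=0.$$

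Thus $\xi\in G(\eta_j)$ for some $j$. Fan's theorem provides a point $\xi$ belonging to all $G(\eta)$, and clearly $\xi\in E$.

Replace $\eta$ by $\xi+\sigma(\eta-\xi)$, use the convexity of $g$, divide by $\sigma$, and let $\sigma\downarrow0$. Since $S$ is continuous,

$$g(\xi)+\langle S\xi,\xi\rangle\le g(\eta)+\langle S\xi,\eta\rangle\qquad(\eta\in W). \tag{3.4}$$

Taking $\eta=0$ and using $g(\xi)\ge-\|x_0\|-f(x_0)$ and Lemma 3.2(i), we get $r(\xi)\le c$. Hence $\xi$ is an interior point of $W$. By convexity, (3.4) then holds for all $\eta\in X^*$. Therefore

$$f(S\xi)=\sup_{\eta\in X^*}\{-\langle S\xi,\eta\rangle-g(\eta)\}=\langle S\xi,-\xi\rangle-f^*(-\xi),$$

which means that $-\xi\in\partial f(S\xi)$. □

The following lemma is the central step.

**Lemma 3.4** *Let $D$ be a bounded closed convex subset of $X$ and $\{C_n\}$ a decreasing sequence of nonempty convex subsets of $D$. There is a monotone operator $A$ with $\mathrm D(A)\subset D$ and the following property. If $f\colon X\to\mathbb R$ is continuous, convex, and Lipschitz on $D$, then*

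$$0\in\mathrm R(A+\partial f)\quad\Longleftrightarrow\quad\lim_n\inf_{C_n}f>\inf_Df. \tag{3.5}$$

*Proof* Put

$$d=\operatorname{diam}D,\qquad K=2\exp\Bigl(1+\sup_{y\in D}\|y\|\Bigr),\qquad\kappa=K^2+d+1,$$

and

$$\theta(y)=\sum_{n=1}^\infty2^{-n}\operatorname{dist}(y,C_n),\qquad\Theta=\theta+i_D.$$

The function $\theta$ is convex and continuous, $0\le\theta\le d$ on $D$, and $\theta\le2^{-n}d$ on $C_n$. For $y\in D$ with $\theta(y)>0$, define

$$Ay=\{\theta(y)^2\xi+\kappa\theta(y)v:\ \xi\in U,\ S\xi=y,\ v\in\partial\Theta(y)\}.$$

Put $Ay=\emptyset$ at all other points.

We first show that $A$ is monotone. Let $a=\tau^2\xi+\kappa\tau v\in Ay$ and $a'=\tau'^2\xi'+\kappa\tau'v'\in Ay'$, where $\tau=\theta(y)$ and $\tau'=\theta(y')$. We may assume $\Delta=\tau-\tau'\ge0$. Since $\langle y-y',v\rangle\ge\Delta\ge\langle y-y',v'\rangle$, we have

$$\langle y-y',\tau v-\tau'v'\rangle\ge\Delta^2.$$

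Put $\delta=\delta(\xi,\xi')$. The number $\langle y-y',\xi\rangle$ is at least $-d$, and it is at least $-K\delta^{1/2}$ by Lemma 3.2(i) and (ii). Hence

$$
\begin{aligned}
\langle y-y',\tau^2\xi-\tau'^2\xi'\rangle&=\tau'^2\delta+(2\tau'\Delta+\Delta^2)\langle y-y',\xi\rangle\\
&\ge\tau'^2\delta-2K\tau'\Delta\delta^{1/2}-d\Delta^2\\
&\ge-(K^2+d)\Delta^2.
\end{aligned}
$$

It follows that $\langle y-y',a-a'\rangle\ge\Delta^2\ge0$.

Next, suppose that $a=\tau^2\xi+\kappa\tau v\in Ay$ and $-a\in\partial f(y)$, where $\tau=\theta(y)>0$. For $z\in C_n$,

$$f(y)-f(z)\le\langle z-y,a\rangle\le\tau^2d+\kappa\tau(2^{-n}d-\tau).$$

Thus $\lim_n\inf_{C_n}f\ge f(y)+(\kappa-d)\tau^2>\inf_Df$.

Conversely, assume the right-hand side of (3.5). For $\tau>0$, put $f_\tau=\tau^{-2}f+\kappa\tau^{-1}\theta$. Applying Lemma 3.3 to $f_\tau+i_D$, choose $\xi_\tau\in U$ such that $y_\tau=S\xi_\tau\in D$ and

$$f_\tau(y_\tau)\le f_\tau(z)+\langle z-y_\tau,\xi_\tau\rangle\qquad(z\in D). \tag{3.6}$$

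Adding the inequalities for two parameters $\tau$ and $\sigma$, with $z=y_\sigma$ and $z=y_\tau$ respectively, gives

$$\delta(\xi_\tau,\xi_\sigma)\le2\sup_D|f_\tau-f_\sigma|.$$

By Lemma 3.2(iii), the mapping $\tau\mapsto y_\tau$ is continuous.

If $\tau>d$, then $\theta(y_\tau)<\tau$. We claim that $\theta(y_\tau)>\tau$ for some $\tau>0$. Otherwise $\operatorname{dist}(y_\tau,C_n)\le2^n\tau$ for all $n$ and $\tau$. By (3.6),

$$f(y_\tau)\le\inf_Df+\kappa\tau d+\tau^2d.$$

Since $f$ is Lipschitz on $D$, letting $\tau\downarrow0$ gives $\inf_{C_n}f\le\inf_Df$ for each $n$, contrary to our assumption.

The intermediate value theorem now gives $\tau>0$ with $\theta(y_\tau)=\tau$. By (3.6) and the subdifferential sum rule,

$$-\tau^2\xi_\tau\in\partial f(y_\tau)+\kappa\tau\,\partial\Theta(y_\tau).$$

Hence $0\in Ay_\tau+\partial f(y_\tau)$. □

*Proof of Theorem 3.1* For (i) ⇒ (ii) we use the averaging argument of [1]. Let $x_k=T^kx_0$ be a bounded orbit. By (2.3) and (2.1),

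$$2\psi_s(x_{k+1})\le\phi(Ts,x_k)-\phi(Ts,x_{k+1})$$

for all $s\in C$. The means $z_n=n^{-1}\sum_{k=1}^nx_k$ therefore satisfy $2\psi_s(z_n)\le\phi(Ts,x_0)/n$, and Lemma 2.1(ii) gives a fixed point.

The implication (ii) ⇒ (iii) is obvious, and (iii) ⇒ (iv) follows by considering $(J+A)^{-1}J$.

Suppose that (i) fails. Then there is a decreasing sequence $\{C_n\}$ of nonempty bounded convex subsets of $C$ such that

$$L(s)=\lim_n\inf_{y\in C_n}\phi(y,s)\in(0,\infty)$$

for every $s\in C$. Choose $\rho>0$ with $C_1\subset\rho B_X$, put $D=C\cap(\rho+1)B_X$, and let $A$ be given by Lemma 3.4. Taking $f=0$ in (3.5), we see that $A$ has no zero.

Let $s\in C$ and $\varepsilon=1/(1+\|s\|)$. For $y\in C_n$, the point $(1-\varepsilon)y+\varepsilon s$ lies in $D$. Since $\phi(s,s)=0$, convexity gives

$$\inf_{y\in D}\phi(y,s)\le(1-\varepsilon)L(s)<L(s).$$

For $\lambda>0$, apply (3.5) to $f=\phi(\cdot,s)/(2\lambda)$. We obtain $Js\in\mathrm R(J+\lambda A)$. Thus $A$ satisfies (2.2), and (iv) fails. □

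## 4 The fixed point property and reflexivity

In this section we prove the following two theorems.

**Theorem 4.1** *Let $X$ be a smooth and strictly convex Banach space and $C$ a nonempty closed convex subset of $X$. Then the following are equivalent:*

(i) *$C$ is bounded and has the $\phi$-intersection property;*

(ii) *$C$ has the fixed point property;*

(iii) *every monotone operator satisfying (2.2) has a zero.*

**Theorem 4.2** *Let $X$ be a smooth Banach space. Then the following are equivalent:*

(i) *$X$ is strictly convex and reflexive;*

(ii) *every nonempty bounded closed convex subset of $X$ has the fixed point property;*

(iii) *$B_X$ has the fixed point property;*

(iv) *every $T\colon X\to X$ of firmly nonexpansive type with bounded range has a fixed point.*

Both depend on an obstruction to the $\phi$-intersection property.

**Lemma 4.3** *Let $X$ be smooth, $C\subset X$ closed and convex, and $a\in X$. Let $\{x_k\}$ be a bounded sequence such that $a+x_l-x_k\in C$ whenever $l>k$. If $\{x_k\}$ has a weak\* cluster point $w\in X^{**}$ with $\operatorname{dist}(w,X)>\|a\|$, then $C$ does not have the $\phi$-intersection property.*

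*Proof* Let $Y$ be the closed linear span of $a$ and the $x_k$. We first construct decreasing nonempty closed convex sets $K_n\subset\overline{\mathrm{co}}\{x_k:k\ge n\}$ such that

$$\|y_n-v\|\to\|w-v\|\quad\text{whenever }y_n\in K_n\text{ and }v\in Y. \tag{4.1}$$

Take a sequence $\{v_j\}$ all of whose tails are dense in $Y$. Choose $\eta_j\in B_{X^*}$ with $\langle w-v_j,\eta_j\rangle>\|w-v_j\|-1/j$, and put

$$
\begin{aligned}
H_n&=\{y\in\overline{\mathrm{co}}\{x_k:k\ge n\}:\langle y-v_j,\eta_j\rangle\ge\|w-v_j\|-1/j\text{ for }j\le n\},\\
K_n&=\{y\in H_n:\|y-v_j\|\le\|w-v_j\|+1/j\text{ for }j\le n\}.
\end{aligned}
$$

The weak* closure of $H_n$ contains $w$. If $K_n$ were empty, we could separate $\{(y-v_j)_{j\le n}:y\in H_n\}$ from a product of open balls in $X^n$. This would give $\zeta_1,\dots,\zeta_n\in X^*$, not all zero, with

$$\sum_{j\le n}\langle y-v_j,\zeta_j\rangle\ge\sum_{j\le n}(\|w-v_j\|+1/j)\|\zeta_j\|\qquad(y\in H_n).$$

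The inequality would then hold for $y=w$, which is impossible. Thus $K_n\ne\emptyset$. Property (4.1) follows because, for $y\in K_n$ and $j\le n$,

$$\bigl|\|y-v\|-\|w-v\|\bigr|\le2\|v-v_j\|+1/j.$$

Put $q(v)=\|a+w-v\|$ for $v\in Y$, and fix $\varepsilon$ with $0<\varepsilon<\operatorname{dist}(w,X)-\|a\|$. Then

$$q(v)>\|a\|+\varepsilon\qquad(v\in Y). \tag{4.2}$$

Starting from $b_0=0$, choose $z_n\in K_n$ inductively so that

$$q(b_{n-1}+2^{1-n}z_n)\le\inf_{z\in K_n}q(b_{n-1}+2^{1-n}z)+4^{-n}\varepsilon,$$

and put $b_n=b_{n-1}+2^{-n}z_n$. Let $g_n=\sum_{j\ge n}2^{n-1-j}z_j\in K_n$ and $x=g_1$. Since $x=b_{n-1}+2^{1-n}g_n$ and $z_n-g_n=g_n-g_{n+1}$, we have

$$q\bigl(x+2^{1-n}(g_n-g_{n+1})\bigr)\le q(x)+4^{-n}\varepsilon. \tag{4.3}$$

Define

$$E_n=a-x+\mathrm{co}\{g_k:k\ge n\},\qquad C_n=\{c\in C:\operatorname{dist}(c,E_n)\le1/n\}.$$

The sets $C_n$ are bounded, convex, and decreasing. They are also nonempty. Indeed, there are $N$ and $x'\in\mathrm{co}\{x_1,\dots,x_N\}$ with $\|x-x'\|\le1/n$, and then $a+g_k-x'\in C_n$ for $k>\max\{N,n\}$.

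Suppose that (1.3) holds for some $p$. Then there are $e_n\in E_n$ with $\phi(e_n,p)\to0$. By (4.1), $\|p\|=\lim_n\|e_n\|=q(x)>0$. The functional $\xi=Jp/\|p\|$ has norm one, and $\langle e_n,\xi\rangle\to q(x)$. For $v\in Y$, (4.1) also gives

$$q(v)=\lim_n\|e_n+x-v\|\ge q(x)+\langle x-v,\xi\rangle.$$

Combining this with (4.3), we obtain $\langle g_{n+1}-g_n,\xi\rangle\le2^{-n-1}\varepsilon$. Hence $\langle g_n-x,\xi\rangle\le\varepsilon$ for all $n$, and so $\langle e_n,\xi\rangle\le\|a\|+\varepsilon$. In the limit, $q(x)\le\|a\|+\varepsilon$, contrary to (4.2). □

**Lemma 4.4** *Let $X$ be smooth and $C$ an unbounded closed convex subset with the $\phi$-intersection property. Then at least one of the following holds:*

(i) *the set $\{x\in C:\langle x,\zeta\rangle\ge\|x\|\}$ is unbounded for some $\zeta\in X^*$;*

(ii) *$C$ contains an unbounded closed convex set whose bounded subsets are relatively weakly compact.*

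*Proof* Assume that (i) fails, and fix $a\in C$. Then

$$\frac{c_n-a}{\|c_n-a\|}\rightharpoonup0\quad\text{whenever }c_n\in C\setminus\{a\}\text{ and }\|c_n\|\to\infty. \tag{4.4}$$

Indeed, otherwise a suitable multiple of a functional witnessing the failure of (4.4) would satisfy (i).

Choose $c_n\in C$ with $\|c_n-a\|\ge2^n$, and put $u_n=(c_n-a)/\|c_n-a\|$. After passing to a subsequence, $\{u_n\}$ is basic, say with basis constant $b$. For $k\ge0$, let $P_k$ be the closed convex cone of all convergent sums $\sum_{n>k}\alpha_nu_n$ with $\alpha_n\ge0$. For such a sum $v$ we have $\alpha_n\le2b\|v\|$, and hence

$$\sum_{n>k}\frac{\alpha_n}{\|c_n-a\|}\le2^{1-k}b\|v\|.$$

Since $C$ is closed and convex, it follows that

$$a+v\in C\quad\text{if }v\in P_k\text{ and }\|v\|\le2^k/(2b). \tag{4.5}$$

In particular, every bounded sequence $\{v_k\}$ with $v_k\in P_k$ is weakly null. To see this, apply (4.4) to the points $a+2^kv_k/(2b\|v_k\|)$ with $v_k\ne0$.

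We show that $P_0\cap B_X$ is weakly compact. Let $w_j=\sum_n\alpha_{j,n}u_n$ be a sequence in this set. Passing to a subsequence, we may assume that $\alpha_{j,n}\to\alpha_n\ge0$ for each $n$ and that $\sum_{n\le j}|\alpha_{j,n}-\alpha_n|\le1/j$. Put $x_k=\sum_{n\le k}\alpha_nu_n$, so that $\|x_k\|\le b$. The tails $\sum_{n>j}\alpha_{j,n}u_n\in P_j$ are bounded, hence weakly null. Therefore $w_j-x_j\rightharpoonup0$.

Let $w$ be a weak* cluster point of $\{x_k\}$. If $w\notin X$, choose $R>0$ with $R\operatorname{dist}(w,X)>\|a\|$ and $N$ with $2^N\ge4b^2R$. By (4.5), $a+R(x_l-x_k)\in C$ for $l>k\ge N$. Lemma 4.3, applied to $\{Rx_k\}_{k\ge N}$, now contradicts the assumption on $C$. Hence $w\in X$, and $w$ is a weak cluster point of $\{w_j\}$.

By the Eberlein-Šmulian theorem, $P_0\cap B_X$ is weakly compact. The set $C\cap(a+P_0)$ contains every $c_n$, so it has the properties required in (ii). □

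*Proof of Theorem 4.1* The implication (i) ⇒ (ii) follows from Theorem 3.1, and (ii) ⇒ (iii) follows by taking resolvents.

Assume (iii). By Theorem 3.1, $C$ has the $\phi$-intersection property. Suppose that $C$ is unbounded. In each case of Lemma 4.4, we construct a monotone operator without zeros that satisfies (2.2).

In case (i), put

$$D=\{x\in C:\langle x,\zeta\rangle\ge\|x\|\},\qquad A=S^{-1}-2\zeta+N_D.$$

For $s\in C$ and $\lambda>0$, the function $\phi(\cdot,s)/(2\lambda)-2\zeta+i_D$ satisfies the assumptions of Lemma 3.3. That lemma and the sum rule give $Js\in\mathrm R(J+\lambda A)$. If $0\in Ay$, then for some $\xi\in U$ and all $z\in D$,

$$0\le\langle z-y,\xi-2\zeta\rangle\le-\|z\|+\|y\|+2\langle y,\zeta\rangle.$$

This is impossible because $D$ is unbounded.

In case (ii), we argue as in reflexive spaces; compare [6]. Let $D$ be the set given by the lemma. By the uniform boundedness principle, some $\zeta\in X^*$ is unbounded above on $D$. Then $A=N_D-\zeta$ has no zero. For $s\in C$ and $\lambda>0$, the function $\phi(\cdot,s)/(2\lambda)-\zeta+i_D$ has weakly compact sublevel sets. It therefore has a minimizer $y$, and $Js\in Jy+\lambda Ay$.

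Both cases contradict (iii), so $C$ is bounded. □

*Proof of Theorem 4.2* Condition (i) implies (ii) and (iv) by [1] or Theorem 3.1, and (ii) implies (iii). Assume (iii) or (iv), and put $C=B_X$ or $C=X$, respectively.

We first show strict convexity; compare [8]. If it fails, there are distinct unit vectors $u,v$ with $Ju=Jv$. Define $T\colon C\to\{u,v\}$ by $Tx=u$ if $\langle u-v,Jx\rangle>0$ and $Tx=v$ if $\langle u-v,Jx\rangle<0$. At the remaining points, which include $u$ and $v$, choose $Tx\in\{u,v\}\setminus\{x\}$. The left-hand side of (1.1) is then zero and the right-hand side is nonnegative. Since $T$ has no fixed point, this is a contradiction.

Thus $X$ is strictly convex, and $C$ has the $\phi$-intersection property by Theorem 3.1. If $X$ were not reflexive, there would be a sequence in $\frac12B_X$ with no weak cluster point. Its weak* cluster points lie outside $X$, so Lemma 4.3 with $a=0$ would give a contradiction. □

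## 5 Results deduced from the main theorems

We begin with the relation to weak compactness.

**Corollary 5.1** *Let $X$ be smooth and strictly convex and $C$ a nonempty closed convex subset of $X$. Then the following hold:*

(i) *$C$ is weakly compact if and only if every nonempty closed convex subset of $C$ has the fixed point property;*

(ii) *if $X$ is locally uniformly convex, then $C$ is weakly compact if and only if it has the fixed point property.*

*Proof* Nonempty weakly compact convex sets have the fixed point property by Theorem 4.1.

For the converses, suppose that $C$ has the fixed point property but is not weakly compact. By Šmulian's theorem, there are decreasing nonempty closed convex sets $K_n\subset C$ with empty intersection. By Theorem 4.1, $C$ is bounded and there is $p\in C$ with $\inf_{K_n}\phi(\cdot,p)=0$ for all $n$. Fix $N$ with $p\notin K_N$.

If $y_n\in K_N$ and $\phi(y_n,p)\to0$, then $\|y_n\|\to\|p\|$ and $\|y_n+p\|\to2\|p\|$. In a locally uniformly convex space this forces $y_n\to p$, a contradiction. This proves (ii).

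For (i), consider the decreasing nonempty closed convex sets

$$L_n=\{(y+p)/2:y\in K_n,\ \phi(y,p)\le1/n\}\subset C\qquad(n\ge N).$$

Note that $p\notin L_N$. If $L_N$ had the fixed point property, there would be $q\in L_N$ and $w_n=(y_n+p)/2\in L_n$ with $\phi(w_n,q)\to0$. The function $\ell=\phi(\cdot,q)-\phi(\cdot,p)$ is affine, so

$$\phi(w_n,q)\ge\ell(w_n)=\tfrac12\ell(y_n)+\tfrac12\phi(p,q)\ge-\tfrac1{2n}+\tfrac12\phi(p,q).$$

Hence $p=q\in L_N$, a contradiction. □

Local uniform convexity cannot be omitted from (ii). The following example is in the spirit of those of Goebel and Kuczumow [27] for nonexpansive mappings.

**Example 5.2** Let $\nu$ be an equivalent smooth norm on $\ell^1$ with $\nu\le\|\cdot\|_1$; see [28]. For $x=(\alpha,t)\in X=\mathbb R\times\ell^1$, put

$$H(x)=(\alpha^2+\|t\|_2^2)^{1/2},\qquad G(x)=H(x)^2+\bigl(\max\{\nu(t)-1,0\}\bigr)^2.$$

The function $G$ is even, continuous, strictly convex, and Gâteaux differentiable. The set $\{G\le1\}$ is a bounded neighborhood of $0$, so it is the unit ball of an equivalent smooth and strictly convex norm. This norm satisfies $\|x\|\ge H(x)$, with equality on

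$$C=\{(\alpha,t):1\le\alpha\le2,\ \|t\|_1\le1\}.$$

For $s\in C$, the functional $Js$ is therefore the inner product with $s$ in $\mathbb R\times\ell^2$. Hence $\phi(y,s)=H(y-s)^2$ for $y,s\in C$.

The set $C$ is bounded, closed, and convex in the Hilbert space $\mathbb R\times\ell^2$. The Hilbert space closures of any decreasing sequence of nonempty convex subsets of $C$ thus have a common point in $C$. By Theorem 4.1, $C$ has the fixed point property. It has nonempty interior in the nonreflexive space $X$, so it is not weakly compact.

We finally return to (1.2). The next result extends [4, Corollary 3.3] to nonreflexive spaces and removes the uniform Gâteaux differentiability assumed there. Its proof follows the outline of [4].

**Corollary 5.3** *Let $X$ be smooth and strictly convex, and let $C$ be a closed convex set that contains $0$ and has the $\phi$-intersection property. Let $T\colon C\to C$ be of firmly nonexpansive type with $T(C)$ bounded, and let $\beta_n\in[0,1)$ tend to $1$. Then the following hold:*

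(i) *for each $n$, equation (1.2) has a unique solution $x_n\in C$;*

(ii) *$\mathrm F(T)$ has a unique element $p$ of minimal norm, and $\phi(p,x_n)\to0$;*

(iii) *if $T(C)$ is relatively weakly compact and $X$ has the Kadec-Klee property, then $x_n\to p$.*

*Proof* The mapping $V=\beta_nT$ sends $C$ into a bounded subset of $C$ and satisfies

$$0\le\langle Vx-Vy,JVx-JVy\rangle\le\beta_n\langle Vx-Vy,Jx-Jy\rangle.$$

It is therefore of firmly nonexpansive type and has at most one fixed point. Theorem 3.1 gives (i).

Put $y_n=Tx_n$. Since $Jx_n=\beta_nJy_n$, inequality (2.3) gives

$$\psi_s(y_n)\le(1-\beta_n)\langle Ts-y_n,Jy_n\rangle\qquad(s\in C). \tag{5.1}$$

The right-hand side tends to zero. By Lemma 2.1(ii), there is $p\in\mathrm F(T)$ with $\|p\|\le\liminf_n\|y_n\|$. For $z\in\mathrm F(T)$ we have $\psi_z=0$, so (5.1) yields $\|y_n\|^2\le\langle z,Jy_n\rangle$. Thus

$$0\le\phi(z,y_n)\le\|z\|^2-\|y_n\|^2.$$

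It follows that $p$ has minimal norm in $\mathrm F(T)$, that $\|y_n\|\to\|p\|$, and that $\phi(p,y_n)\to0$. As $\beta_n\to1$, also $\phi(p,x_n)\to0$. The set $\mathrm F(T)$ is convex by Lemma 2.1(i), so $p$ is unique. This proves (ii).

By (5.1) and Lemma 2.1(i), every weak cluster point of $\{y_n\}$ is a fixed point of norm at most $\|p\|$, and hence equals $p$. Under the assumptions of (iii), we obtain $y_n\rightharpoonup p$. Since $\|y_n\|\to\|p\|$, the Kadec-Klee property gives $y_n\to p$, and so $x_n\to p$. □

By Theorem 3.1, the $\phi$-intersection property is also necessary for (ii) to hold for all such $T$. Without it, even the solvability of (1.2) can fail. The assumption on $X^*$ in the last corollary implies that $X$ is smooth, and it holds whenever the norm of $X$ is uniformly Gâteaux differentiable [28].

**Corollary 5.4** *Suppose that $X$ and $X^*$ are strictly convex, and fix $\beta\in(0,1)$. Then $X$ is reflexive if and only if $x=\beta Tx$ has a solution for every $T\colon B_X\to B_X$ of firmly nonexpansive type.*

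*Proof* The direct implication is [4, Lemma 2.3]. Suppose that $X$ is not reflexive. By James's theorem, there is $\eta\in X^*$ with $\|\eta\|=1/2$ that does not attain its norm. Put $\omega=\|\cdot\|^2/2$, and let $A$ be given by Lemma 3.4 for

$$D=B_X,\qquad C_n=\{y\in\tfrac12B_X:\langle y,\eta\rangle\ge1/4-1/n\}.$$

Whenever $y_n\in C_n$, we have

$$(\omega-\eta)(y_n)\to-\|\eta\|^2/2=\inf_X(\omega-\eta). \tag{5.2}$$

Let $s\in B_X$ and $\zeta=Js+(1-\beta)\eta$. Suppose that $f=\omega-\zeta$ does not satisfy the right-hand side of (3.5). Then there are $y_n\in C_n$ with $f(y_n)\to\inf_Df$. For each $z\in X$, there is $\varepsilon\in(0,1)$ such that $(1-\varepsilon)y_n+\varepsilon z\in D$ for all $n$. By convexity, $\inf_Df\le f(z)$. Hence $f(y_n)\to\inf_Xf=-\|\zeta\|^2/2$. Together with (5.2), this gives

$$\frac12\Bigl\|\frac{\zeta+\eta}2\Bigr\|^2\ge\lim_n\Bigl(\frac{\zeta+\eta}2-\omega\Bigr)(y_n)=\frac{\|\zeta\|^2+\|\eta\|^2}4.$$

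The strict convexity of $X^*$ forces $\zeta=\eta$, that is, $Js=\beta\eta$. Then $\eta$ attains its norm, a contradiction.

By (3.5), therefore, $Js\in\mathrm R(J+A-(1-\beta)\eta)$ for every $s\in B_X$. The resolvent $T$ of the monotone operator $A-(1-\beta)\eta$ is thus a self-mapping of $B_X$ of firmly nonexpansive type.

If $x=\beta Tx$, then $y=Tx$ satisfies $0\in Ay+(1-\beta)(Jy-\eta)$. In view of (5.2), this contradicts (3.5) for $f=(1-\beta)(\omega-\eta)$. □
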